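# Near-Oracle Prediction of Balanced Gaussian Functional Data by a Discounted EM Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Functional Linear Mixed Model (FLMM) predicts $N$ trajectories from $p$ basis functions with an unstructured random-effects covariance. Ran and Yang estimate this covariance by an iteration that equals the EM update with the posterior covariance multiplied by $\alpha=1/N$. We determine what the iteration computes for every $\alpha\in[0,1]$, and how well it predicts. We work in the balanced Gaussian model with a known mean and an exponentially concentrated estimate of the error variance. Put $\kappa=1-\alpha$ and $\theta=(1+\sqrt\kappa)^2$. From a specified start, the iteration inverts the spiked-covariance eigenvalue map of aspect ratio $\kappa$. For $\alpha=1/N$ the covariance estimate is inconsistent. Nevertheless, if $\lim p/N<\lim\kappa$, then for every covariance the prediction risk is asymptotically at most $2\theta-1$ times that of the oracle predictor, up to an exponentially small term. When the effective dimension is $o(N)$, the factor improves to $\theta$, which cannot be lowered in general, and the inequality fails if $\lim p/N>\lim\kappa$. For $\alpha=1/N$, the two factors are 7 and 4, and the transition is at $p/N=1$. The main tool is a finite-sample inequality of Lieb–Thirring type for sample eigenvalues, valid at every rank.

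**Keywords:** functional linear mixed model; best linear unbiased prediction; EM algorithm; oracle inequality; eigenvalue shrinkage

**MSC:** 62R10; 62C12; 60B20

## 1. Introduction

The Functional Linear Mixed Model (FLMM) expands each of $N$ noisy curves in $p$ basis functions and treats the coefficients as Gaussian random effects [1,2]. If their covariance matrix $\Gamma$ were known, Best Linear Unbiased Prediction (BLUP) would recover the trajectories optimally. In practice $\Gamma$ is estimated, classically by the EM algorithm [3], and the analyst must also choose $p$.

Ran and Yang [1] proposed a fast update for $\Gamma$ and stated that the resulting estimator is insensitive to $p$. Their criterion contains the Laplace log-determinant once, whereas the marginal likelihood contains it once per subject. Their update [1, (26)] is therefore

$$\Gamma^{[t+1]}=\frac1N\sum_{i=1}^N\hat c_i\hat c_i^\top+\alpha\,\Delta^{[t]},\qquad \alpha=\frac1N,\tag{1}$$

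where $\hat c_i$ and $\Delta^{[t]}$ are the current posterior mean and covariance of the random effects. EM has $\alpha=1$. Discarding almost all of the posterior covariance looks harmful, yet the reported predictions are good. What does (1) compute, how close does it come to the oracle BLUP, and how large may $p$ be?

The two endpoints of (1) have known solutions. For $\alpha=1$, one obtains the maximum likelihood estimator of Anderson et al. [4]. For $\alpha=0$, one obtains the iterated stable autoencoder of Josse and Wager [5]. They found that its limit is the operator-norm optimal singular value shrinker for square matrices, and asked whether this coincidence has a deeper reason. Nakajima and Sugiyama [6] derived thresholding local solutions for related empirical Bayes criteria.

Exact risk constants for shrinkage rules are available for a fixed number of fixed spikes [7–9]. Huang [10] located the outlying eigenvalues for bounded perturbations of rank $o(N)$. The covariance of a random curve, measured relative to the noise, typically has full rank and diverging leading eigenvalues, so these results do not apply. At arbitrary rank, Donoho and Gavish [11] obtained worst-case risks over rank classes. Bunea et al. [12] compared with the best low-rank approximation, with constants that diverge as the threshold approaches the noise level. The Efron–Morris rule [13] exceeds the BLUP risk by a term of order $p^2/N$ when the effective dimension is small. Koudstaal and Yao [14] pool curves coordinatewise in a fixed basis. Xie and Johnstone [15] study nonlinear shrinkage of the variance component matrices themselves.

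In this paper, we show that (1) converges to a known optimal shrinkage rule, namely the one for aspect ratio $1-\alpha$. We then compare its predictions with the oracle BLUP, for Gaussian data and with no condition on the rank, size or eigenvalue gaps of $\Gamma$. The comparison holds with an explicit constant whenever $\lim p/N<1-\lim\alpha$. For effective dimension $o(N)$, we find the best constant and show that the range of $p$ cannot be extended beyond this boundary. To our knowledge, these bounds and the trace inequality behind them are new.

Section 2 describes the model and the iteration. Section 3 presents the results, and Section 4 discusses their limitations. All proofs are in the Appendix.

## 2. Preliminary

### 2.1. Settings

For a symmetric matrix $A$, $\lambda_k(A)$ is its $k$th largest eigenvalue and $\|A\|$ is its operator norm. Scalar functions act on matrices through their eigenvalues, and $x_+=\max(x,0)$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cN}$, for some $c>0$ and all large $N$.

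For $u\in[0,1]$ and $g>0$, put

$$\psi_u(g)=(1+g)(1+u/g),\qquad \theta_u=(1+\sqrt u)^2.$$

The function $\psi_u$ is at least $\theta_u$, and it increases from $\theta_u$ to infinity on $(\sqrt u,\infty)$. On that interval it maps a population spike $1+g$ to its limiting sample eigenvalue when the aspect ratio is $u$ [16]. Define its thresholded inverse and the associated shrinkage factor by

$$g_u(s)=\frac{s-1-u+\sqrt{(s-1-u)^2-4u}}{2}\,\mathbf 1\{s\ge\theta_u\},\qquad b_u(s)=\frac{g_u(s)}{1+g_u(s)}.\tag{2}$$

Both are nondecreasing in $s$ and nonincreasing in $u$.

### 2.2. Functional Data Model

Each subject is observed at the same $T$ locations. After subtracting the mean function, which we take as known,

$$Y_i=X_i+\varepsilon_i,\quad X_i=\Psi c_i,\quad c_i\sim\mathcal N(0,\Gamma),\quad\varepsilon_i\sim\mathcal N(0,\sigma^2I_T),\qquad i=1,\dots,N.\tag{3}$$

All $c_i$ and $\varepsilon_i$ are independent. The $T\times p$ basis matrix $\Psi$ has rank $p$, and $\Gamma$ is any positive semidefinite matrix. With $M=\Psi^\top\Psi$, define

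$$y_i=\sigma^{-1}M^{-1/2}\Psi^\top Y_i,\qquad G=\sigma^{-2}M^{1/2}\Gamma M^{1/2},\qquad B=G(I+G)^{-1}.$$

Then $y_i=\xi_i+e_i$, where $\xi_i=\sigma^{-1}M^{1/2}c_i\sim\mathcal N(0,G)$ and $e_i\sim\mathcal N(0,I_p)$. The risk of a predictor is

$$\mathcal R=\frac1{N\sigma^2}\sum_{i=1}^N\mathrm E\|\hat X_i-X_i\|_2^2 .$$

Least squares has risk $p$. The oracle BLUP predicts $\xi_i$ by $By_i$ and attains the smallest possible risk,

$$d=\operatorname{tr}B\le p .$$

We call $d$ the *effective dimension*.

### 2.3. The Discounted EM Iteration

Let $\hat\sigma^2>0$ be an estimate of $\sigma^2$, held fixed during the iteration. In (1),

$$\Delta^{[t]}=\{M/\hat\sigma^2+(\Gamma^{[t]})^{-1}\}^{-1},\qquad\hat c_i=\Delta^{[t]}\Psi^\top Y_i/\hat\sigma^2 .$$

We allow any weight $\alpha\in[0,1]$ and write

$$\kappa=1-\alpha,\qquad\theta=\theta_\kappa,\qquad\rho=\hat\sigma^2/\sigma^2,\qquad S_0=\frac1N\sum_{i=1}^Ny_iy_i^\top,\qquad S=S_0/\rho .$$

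The matrix $S$ is observable. In terms of $G^{[t]}=\hat\sigma^{-2}M^{1/2}\Gamma^{[t]}M^{1/2}$, update (1) becomes

$$G^{[t+1]}=B^{[t]}SB^{[t]}+\alpha B^{[t]},\qquad B^{[t]}=G^{[t]}(I+G^{[t]})^{-1}.\tag{4}$$

This form also makes sense for singular $G^{[t]}$.

## 3. Near-Oracle Prediction for Balanced Longitudinal Data

### 3.1. Limit of the Estimating Procedure

**Theorem 1.** *Let $\alpha\in[0,1]$ and let $S$ be positive semidefinite.*

*(i) If $G^{[0]}=aI$ with $a\ge1$, then (4) converges to $\hat G=g_\kappa(S)$.*

*(ii) Every positive semidefinite fixed point $G'$ of (4) satisfies $\lambda_k(G')\le\lambda_k(\hat G)$ for all $k$.*

From now on, $\mathcal R$ denotes the risk of the empirical BLUP based on $\hat G$, unless another predictor is named. This rule predicts $\xi_i$ by $\hat By_i$, where $\hat B=b_\kappa(S)$.

Theorem 1 shows that the iteration selects a rank by discarding the eigenvalues of $S$ below $\theta$. Suppose $p\le N$ and $\alpha=1-p/N$. Then $I+\hat G$ is exactly the operator-norm optimal covariance shrinker of Donoho et al. [8]. At the same time, the empirical BLUP maps a retained singular value $\sqrt s$ to

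$$\sqrt s\,b_\kappa(s)=\sqrt{g(g+\kappa)/(1+g)},\qquad g=g_\kappa(s),$$

which is Leeb's operator-norm optimal denoiser [9]. The coincidence noticed in [5] is thus one end of an identity that holds at every aspect ratio up to one. The weight $\alpha=1/N$ gives the rule designed for $p=N-1$, whatever $p$ actually is.

### 3.2. Regularity Assumptions

**Assumption 1** (Dimensions). *As $N\to\infty$, $p/N\to\gamma\in[0,\infty)$ and $\kappa\to\kappa_0\in[0,1]$. The quantities $T$, $\Psi$, $\Gamma$ and $\sigma^2$ may depend on $N$ in any way.*

**Assumption 2** (Error variance). *The estimate $\hat\sigma^2$ is a function of the data, $\mathrm E\rho^2=O(1)$, and for each $\delta>0$ we have $|\rho-1|\le\delta$ w.o.p.*

Let $\mathrm{RSS}\sim\sigma^2\chi^2_{N(T-p)}$ be the least squares residual sum of squares. Assumption 2 holds if $\sigma^2$ is known, and it holds for $\mathrm{RSS}/\{N(T-p)\}$ whenever $T>p$.

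If $p=o(T)$, it also holds for any $\hat\sigma^2$ that solves the variance equation [1, (24)] jointly with $\hat G$. That equation reads

$$T\hat\sigma^2=\mathrm{RSS}/N+\hat\sigma^2\operatorname{tr}\{S(I-\hat B)^2+\hat B/N\},$$

and by (2) the trace lies in $[0,4p]$.

### 3.3. Large Sample Property

We first note that the weight $\alpha=1/N$ does not estimate $\Gamma$ consistently. Take $\gamma=0$ and $G=I_p$, which is the scale used in [1, Assumption 6]. Under Assumption 2, $\|S\|<3<\theta$ w.o.p. (Lemma A2). By Theorem 1, zero is then the only fixed point, so

$$\|\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}-I_p\|=1.$$

The consistency asserted in [1, Theorem 4] therefore fails in model (3) for the update as printed.

Prediction behaves much better. The reason is the following finite-sample inequality.

**Theorem 2.** *Let $W=O\operatorname{diag}(w_1,\dots,w_p)O^\top$, where $O$ is Haar distributed on the orthogonal group and the $w_i\ge0$ are fixed and not all zero. Put*

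$$m_W(z)=\frac1p\sum_{i=1}^p\frac z{z-w_i},\qquad z>\|W\|.$$

*For any positive semidefinite $G$, the eigenvalues $s_k$ of $(I+G)^{1/2}W(I+G)^{1/2}$ satisfy*

$$\mathrm E\sum_{k:\,s_k>\|W\|}\frac1{m_W(s_k)}\le\operatorname{tr}\{G(I+G)^{-1}\}.\tag{5}$$

*Equality holds when all $w_i$ are equal.*

In a model with finitely many spikes, $1/m_W(s_k)$ is the bias-corrected estimate of $\lambda_k(B)$. Theorem 2 says that these estimates never overstate the effective dimension in expectation, however many spikes there are. The proof adapts the monotonicity method used for the sharp Lieb–Thirring inequality in [17,18]. Haar invariance takes the place of translation invariance.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $\gamma<\kappa_0$. For every $\epsilon>0$ there is $c>0$ such that, for all large $N$:*

*(i) $\mathrm E\operatorname{tr}\hat B\le(1+\epsilon)d+e^{-cN}$;*

*(ii) $\mathcal R\le(2\theta-1+\epsilon)\,d+e^{-cN}$;*

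*(iii) if in addition $d=o(N)$, then $\mathcal R\le(\theta+\epsilon)\,d+e^{-cN}$.*

Parts (i) and (ii) impose nothing on $\Gamma$. Part (iii) permits full rank and unbounded eigenvalues, and it covers every $\Gamma$ when $p=o(N)$. The constants remain bounded as $\gamma$ approaches $\kappa_0$. For $\alpha=1/N$ and $\gamma<1$, the risk is asymptotically within a factor 7 of the oracle, and within a factor 4 if $d=o(N)$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold.*

*(i) Let $\gamma=0<\kappa_0$, and let $G$ have rank one with fixed eigenvalue $g\in(0,\theta_{\kappa_0}-1)$. Then $\mathcal R/d\to1+g$.*

*(ii) If $\gamma>\kappa_0$ and $d=o(N)$, then $\liminf\mathcal R/N>0$.*

*(iii) Let $0<\gamma\le1$ and fix $g\in(0,\sqrt\gamma)$. The risk of any predictor, even one that knows $\sigma^2$ and $g$, satisfies $\liminf\sup_G\mathcal R/d\ge1+g$. The supremum is over rank-one $G$ with eigenvalue $g$.*

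Part (i) shows that $\theta$ cannot be lowered in Theorem 3(iii). Part (ii) locates the transition. In particular, maximum likelihood ($\kappa=0$) admits no such oracle inequality when $p$ is proportional to $N$. Part (iii) rests on the known undetectability of weak spikes [19]; we include a short proof.

### 3.4. Tuning Parameter Selection

For $0<\gamma<1$, the theorems suggest taking $\alpha$ slightly below $1-p/N$. As $\kappa_0$ decreases to $\gamma$, the bound on the relative excess risk in Theorem 3(ii) tends to $4\sqrt\gamma+2\gamma\le6\sqrt\gamma$. By Theorem 4(iii), no predictor can guarantee less than $\sqrt\gamma$. If $p=o(N)$, a small fixed $\kappa$ brings the risk ratio as close to one as desired.

The theorems also make precise the insensitivity to $p$ stated in [1]. Let $\Pi_m$ be the projection onto the first $m$ columns of $\Psi$.

**Corollary 1.** *Let $\sigma^2$ be fixed and known, and let $\alpha=1/N$. Let the $X_i$ be independent and identically distributed centered Gaussian vectors, independent of the errors and not necessarily in the span of $\Psi$. Suppose that, for fixed $\nu,C_0,\delta>0$,*

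$$T^{-1}\mathrm E\|(I-\Pi_m)X_i\|_2^2\le C_0m^{-2\nu}\quad(1\le m\le p),\qquad T^{1/(2\nu+1)}\le p\le\min\{T,(1-\delta)N\}.$$

*Then, as $T\to\infty$,*

$$\frac1{NT}\sum_{i=1}^N\mathrm E\|\hat X_i-X_i\|_2^2=O\big(T^{-2\nu/(2\nu+1)}\big).$$

The analysis in [1] obtains this rate by matching $p$ to the smoothness $\nu$. Corollary 1 shows that any $p$ in the stated range suffices.

## 4. Discussion

The weight on the posterior covariance acts as a budget for the dimension of the basis: weight $\alpha$ protects the predictor against up to about $(1-\alpha)N$ basis functions. The update of Ran and Yang takes almost the largest budget in this family. It loses consistency for $\Gamma$, but its predictions stay within a constant factor of the oracle over a wide range of $p$.

Several questions remain open. When $d$ is proportional to $N$, we do not know whether $2\theta-1$ can be replaced by $\theta$. The boundary case $\gamma=\kappa_0$ is not covered. The risk bounds concern the limit in Theorem 1(i), and other starting values may lead to smaller fixed points. Finally, the proofs rely on Gaussianity and a balanced design, which make the noise rotation invariant.

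## Appendix A. Proofs of Theorems

### Appendix A.1. Lemmas

Write $\Omega=I-B=(I+G)^{-1}$ and $\lambda_k=\lambda_k(B)$. Outside the proof of Theorem 2, put

$$W_0=\Omega^{1/2}S_0\Omega^{1/2},\qquad W=W_0/\rho.$$

Then $NW_0$ is a white Wishart matrix. Let $(s_k,\hat u_k)$ be orthonormal eigenpairs of $S$ in decreasing order, and put

$$\hat b_k=b_\kappa(s_k),\qquad\beta_k=\hat u_k^\top B\hat u_k.$$

Note that $0\le\beta_k\le1$ and $\sum_k\beta_k=d$.

We use two classical facts about $W_0$.

- For $p\le N$, all eigenvalues of $W_0^{1/2}$ lie within $\sqrt{p/N}+t$ of 1, with probability at least $1-2e^{-Nt^2/2}$ [20].
- The empirical spectral distribution converges weakly, in probability, to the Marchenko–Pastur law $F_\gamma$ [21]. Its support ends at $\theta_\gamma$, and $F_0$ is the point mass at 1.

For $\gamma<1$ and $z>\theta_\gamma$, put $m_j(z)=\int z^j(z-w)^{-j}\,dF_\gamma(w)$. The Stieltjes transform of $F_\gamma$ at $z$ is $1/(g+\gamma)$, where $g=g_\gamma(z)$. Hence

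$$m_1(z)=\frac1{b_\gamma(z)},\qquad m_2(z)=m_1(z)-zm_1'(z)=\frac1{b_\gamma(z)}+\frac z{g^2-\gamma}.\tag{A1}$$

**Lemma A1** (Birman–Schwinger principle). *Let $W$ be any positive semidefinite matrix and $S=\Omega^{-1/2}W\Omega^{-1/2}$. For $z>\|W\|$, put $K(z)=zB^{1/2}(z-W)^{-1}B^{1/2}$. The numbers of eigenvalues of $S$ above $z$ and equal to $z$ coincide with the numbers of eigenvalues of $K(z)$ above 1 and equal to 1. In particular, $\lambda_k(K(s_k))=1$ whenever $s_k>\|W\|$.*

**Proof of Lemma A1.** The matrix $z-S$ is congruent to $(z-W)-zB$, and hence to $I-z(z-W)^{-1/2}B(z-W)^{-1/2}$. The last matrix has the same eigenvalues as $I-K(z)$. Apply Sylvester's law of inertia. □

**Lemma A2.** *Suppose Assumptions 1 and 2 hold with $\gamma<1$. Fix $\theta_\gamma<z_1<z_0$ and $\delta>0$. Then w.o.p.*

$$|\rho-1|\le\delta,\qquad\max(\|W_0\|,\|W\|)\le z_1,\qquad\sup_{z\ge z_0}|m_{W_0}(z)-m_1(z)|\le\delta.\tag{A2}$$

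*If $d=o(N)$, then also w.o.p.*

$$\sup_{z\ge z_0}\big\|z^jB^{1/2}(z-W)^{-j}B^{1/2}-m_j(z)B\big\|\le\delta,\qquad j=1,2.\tag{A3}$$

**Proof of Lemma A2.** The first two bounds follow from Assumption 2 and the first fact above. The power series of $(1-w/z)^{-j}$ converges geometrically, uniformly in $0\le w\le z_1$ and $z\ge z_0$. It therefore suffices to treat finitely many powers $W_0^l$, since $W^l=\rho^{-l}W_0^l$ and $\rho$ is arbitrarily close to one w.o.p.

If $\gamma=0$, then $\|W_0-I\|$ is arbitrarily small w.o.p., and we are done. Let $\gamma>0$. The statistic $p^{-1}\operatorname{tr}\min(W_0,z_1)^l$ is an $O((pN)^{-1/2})$-Lipschitz function of the underlying standard Gaussian matrix. Its mean tends to $\int w^l\,dF_\gamma$. Gaussian concentration [22] now gives (A2).

For (A3) we use a net argument, as in [10]. Let $P$ be the spectral projection of $B$ onto its eigenvalues above a fixed $\eta>0$. Its rank $n$ is at most $d/\eta=o(p)$. For every symmetric $A$,

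$$\|B^{1/2}AB^{1/2}\|\le\|PAP\|+2\sqrt\eta\,\|A\|.$$

Take $A=W_0^l-(p^{-1}\operatorname{tr}W_0^l)I$ and condition on a spectrum of $W_0$ contained in $[0,z_1]$. For a fixed unit vector $v$, the quantity $v^\top Av$ is a centered $2z_1^l$-Lipschitz function of a uniform point on the sphere. Concentration on the sphere and a $1/4$-net of the unit sphere of the range of $P$ [22] give

$$\Pr(\|PAP\|>\eta)\le2\cdot9^ne^{-cp},$$

where $c>0$ depends only on $\eta$, $l$ and $z_1$. Since $\eta$ is arbitrary, (A3) follows. □

**Lemma A3.** *Under Assumptions 1 and 2, $\mathcal R=\mathrm E(\rho L)$, where*

$$L=\sum_ks_k\{\hat b_k^2(1-\beta_k)+(1-\hat b_k)^2\beta_k\}\ge0.\tag{A4}$$

*An event of exponentially small probability contributes an exponentially small amount to this expectation. Moreover,*

$$L=\operatorname{tr}\{B\min(S,\theta)\}+\sum_{k:\,s_k\ge\theta}D(s_k,\beta_k),\tag{A5}$$

*where $D(s,\beta)=s\,b_\kappa(s)^2-\beta\{\theta-s+2s\,b_\kappa(s)\}$.*

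**Proof of Lemma A3.** Given all the data, $\xi_i\sim\mathcal N(By_i,B)$. Hence

$$\mathcal R=d+\mathrm E\operatorname{tr}\{(\hat B-B)S_0(\hat B-B)\}.$$

Since $d+\mathrm E\operatorname{tr}(B^2S_0)=\operatorname{tr}G=\mathrm E\operatorname{tr}(BS_0)$ and $\hat B$ commutes with $S_0$,

$$\mathcal R=\mathrm E\operatorname{tr}\{\hat B^2S_0+B(I-2\hat B)S_0\}=\mathrm E\Big[\rho\sum_ks_k\{\hat b_k^2+\beta_k(1-2\hat b_k)\}\Big].$$

The sum rearranges to both (A4) and (A5).

Next, $\sum_ks_k(1-\beta_k)=\operatorname{tr}W$ and $s\{1-b_\kappa(s)\}^2\le4$. Thus $\rho L\le\operatorname{tr}W_0+4\rho p$, which has second moment $O(N^2)$. The Cauchy–Schwarz inequality proves the remaining claim. □

**Lemma A4.** *Let $0<\kappa\le1$ and $s\ge\theta$.*

*(i) If $\beta\ge1-\theta/s$, then $D(s,\beta)\le\min\{(\theta-1)b_\kappa(s),\,9/s\}$.*

*(ii) If $s\beta=\ell-s/\ell$ with $\ell\ge1+g_\kappa(s)$, then $D(s,\beta)\le(1-1/\ell)(\theta-\ell)_+$.*

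**Proof of Lemma A4.** Put $r=\sqrt\kappa$, $g=g_\kappa(s)\ge r$ and $b=b_\kappa(s)$. From $s=\psi_\kappa(g)$ we obtain

$$sb=g+\kappa,\qquad s(1-b)=1+\kappa/g,\qquad A:=\theta-s+2sb=g-\kappa/g+2r(1+r)\ge2r(1+r).$$

In particular, $D$ is decreasing in $\beta$.

(i) At $\beta=1-\theta/s$, we have $D=s(b-\beta)^2=a^2/s$, where $a=\theta-1-\kappa/g$. Here $0\le a\le\theta-1\le3$. Also $a=\kappa+2r-r^2/g\le\kappa+g=sb$. Both bounds follow.

(ii) First take $\ell=\ell_0:=1+g$, so that $s\beta=g-\kappa/g$. Writing $g=rt$ with $t\ge1$ gives $sD=r^2h(t)$, where

$$h(t)=r^2+2-t^{-2}-2t+2(1+r)/t .$$

We have $h(1)=(1+r)^2$ and $h'(t)\le-2\le-(1+r)$. Hence

$$sD\le r^2(1+r)(2+r-t)=r(1+r)(\theta-\ell_0).$$

As $\ell$ increases with $s$ fixed, $sD$ has derivative $-A(1+s/\ell^2)\le-r(1+r)$. Therefore $sD\le r(1+r)(\theta-\ell)$ for all $\ell\ge\ell_0$. Finally, $r(1+r)\le g+\kappa=s(1-1/\ell_0)\le s(1-1/\ell)$. □

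### Appendix A.2. Proofs

**Proof of Theorem 1.** (i) Every iterate is a function of $S$. For an eigenvalue $s$ of $S$, update (4) is the scalar map

$$f(g)=s\Big(\frac g{1+g}\Big)^2+\frac{\alpha g}{1+g}.$$

This map is continuous and nondecreasing, and for $g>0$,

$$f(g)-g=\Big(\frac g{1+g}\Big)^2\{s-\psi_\kappa(g)\}.$$

The point $g_\kappa(s)$ is fixed. Moreover, $f(g)<g$ for $g>g_\kappa(s)$, and $f(g)>g$ for $1\le g<g_\kappa(s)$. The iterates starting from $a\ge1$ therefore converge monotonically to $g_\kappa(s)$.

(ii) Let $g_1'\ge\dots\ge g_n'>0$ be the nonzero eigenvalues of $G'$, and let $V$ be its range. On $V$, multiply the fixed-point equation on both sides by $(I+G')G'^{-1}$. This shows that the compression of $S$ to $V$ is

$$(I+G')^2G'^{-1}-\alpha(I+G')G'^{-1}=\psi_\kappa(G').$$

By Cauchy interlacing [23], $s_k\ge\theta$ for $k\le n$. If $g_k'<\sqrt\kappa$, this already gives $g_k'<g_\kappa(s_k)$. If $g_k'\ge\sqrt\kappa$, the compression has at least $k$ eigenvalues not smaller than $\psi_\kappa(g_k')$. Then $s_k\ge\psi_\kappa(g_k')$, so $g_k'\le g_\kappa(s_k)$. □

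**Proof of Theorem 2.** Order the $w_i$ decreasingly. The function $1/m_W$ increases strictly from 0 to 1 on $(\|W\|,\infty)$. Let $z(\tau)$, $0<\tau<1$, be its inverse, and define

$$a_i(\tau)=\frac{\tau z(\tau)}{z(\tau)-w_i},\qquad K_\tau=B^{1/2}O\operatorname{diag}\{a(\tau)\}O^\top B^{1/2}=\tau K(z(\tau)).$$

Then $\sum_ia_i(\tau)=p$, so $\mathrm E\operatorname{tr}K_\tau=d$.

Let $n(\tau)$ be the expected number of $s_k$ above $z(\tau)$. The left side of (5) equals $\int_0^1n(\tau)\,d\tau$. By Lemma A1, $n(\tau)$ is also the expected number of eigenvalues of $K_\tau$ above $\tau$.

Let $\tau<\tau'$. The vectors $a(\tau)$ and $a(\tau')$ are nonincreasing in $i$ and have the same sum. The ratio $a_i(\tau)/a_i(\tau')$ is proportional to $\{z(\tau')-w_i\}/\{z(\tau)-w_i\}$, which is nonincreasing in $i$. Thus $a_i(\tau)-a_i(\tau')$ changes sign at most once, from positive to negative, and $a(\tau)$ majorizes $a(\tau')$. Consequently, $a(\tau')$ is a convex combination of permutations of $a(\tau)$ [23].

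Put $\Phi(\tau,t)=\mathrm E\operatorname{tr}(K_\tau-t)_+$. The map $K\mapsto\operatorname{tr}(K-t)_+$ is convex. Permuting $a(\tau)$ does not change the law of $K_\tau$, by Haar invariance. Hence $\Phi(\tau',t)\le\Phi(\tau,t)$ for every $t$, and

$$\Phi(\tau,\tau)\ge\Phi(\tau',\tau)\ge\Phi(\tau',\tau')+(\tau'-\tau)\,n(\tau').$$

Summing over consecutive points of the grid $j/J$ gives

$$\frac1J\sum_{j=2}^{J-1}n(j/J)\le\Phi(1/J,1/J)\le\mathrm E\operatorname{tr}K_{1/J}=d .$$

The function $n$ is bounded and monotone, so letting $J\to\infty$ proves (5).

If all $w_i$ equal $w$, then $s_k=w/(1-\lambda_k)$. For $\lambda_k>0$ this gives $1/m_W(s_k)=\lambda_k$, so equality holds. □

**Proof of Theorem 3.** Fix $\theta_\gamma<z_1<z_0<\theta_{\kappa_0}$. Take $\delta$ small and $N$ large, so that $\kappa>\gamma$ and $(1-\delta)\theta>z_0$. Let $\mathcal E$ be the event in (A2), intersected with (A3) in part (iii). By Lemmas A2 and A3 and the bound $\operatorname{tr}\hat B\le p$, its complement contributes exponentially little. Below, $C$ denotes constants depending only on $\gamma$, $z_0$ and $z_1$.

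(i) On $\mathcal E$, if $s_k\ge\theta$, then $\rho s_k$ is an eigenvalue of $S_0$ exceeding $z_0$. Since $m_1\ge1$ and $zm_1'(z)$ is bounded on $[z_0,\infty)$, (A1) and (A2) give

$$\hat b_k\le b_\gamma(s_k)=\frac1{m_1(s_k)}\le\frac{1+C\delta}{m_{W_0}(\rho s_k)}.$$

Apply Theorem 2 to $W_0$, conditionally on its spectrum. This yields

$$\mathrm E(\operatorname{tr}\hat B\,;\mathcal E)\le(1+C\delta)d,\tag{A6}$$

which proves (i).

(ii) On $\mathcal E$,

$$s_k(1-\beta_k)=\hat u_k^\top S^{1/2}\Omega S^{1/2}\hat u_k\le\|W\|\le\theta.$$

Thus Lemma A4(i) applies to every $s_k\ge\theta$. By (A5),

$$L\le\theta d+(\theta-1)\operatorname{tr}\hat B.$$

Combining this with (A6) and $\rho\le1+\delta$ proves (ii).

(iii) We work on $\mathcal E$. If $s_k\ge\theta$, then $K(s_k)\preceq CB$ and $\lambda_k(K(s_k))=1$, so $\lambda_k\ge1/C$. There are therefore at most $Cd$ such indices. Fix $Q>4$. By Lemma A4(i), the indices with $s_k>Q$ contribute at most $9Cd/Q$ to the sum in (A5).

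Now let $\theta\le s_k\le Q$, and write

$$s=s_k,\qquad g=g_\gamma(s),\qquad b=b_\gamma(s),\qquad\ell=1+g.$$

The constants in $O(\delta)$ may depend on $Q$, but not on $k$ or $N$. By (A1) and (A3), $\|K(s)-B/b\|\le\delta$. Lemma A1 and Weyl's inequality give $|\lambda_k-b|\le\delta$.

To evaluate $\beta_k$, put $v=\Omega^{-1/2}\hat u_k$ and $\phi=B^{1/2}v$. The eigenvalue equation becomes $(s-W)v=sBv$. Therefore

$$v=s(s-W)^{-1}B^{1/2}\phi,\qquad K(s)\phi=\phi,\qquad1=\|v\|_2^2-\|\phi\|_2^2,\qquad\beta_k=\phi^\top(I-B)\phi .$$

The second identity and (A3) with $j=1$ give $\phi^\top B\phi=\{b+O(\delta)\}\|\phi\|_2^2$. The first identity and (A3) with $j=2$ then give $\|v\|_2^2=\{b\,m_2(s)+O(\delta)\}\|\phi\|_2^2$. By (A1), $b\,m_2(s)-1=bs/(g^2-\gamma)$, which is bounded away from zero on $[z_0,Q]$. Dividing the fourth identity by the third, we obtain

$$s\beta_k=\frac{s(1-b)}{b\,m_2(s)-1}+O(\delta)=g-\frac\gamma g+O(\delta)=\ell-\frac s\ell+O(\delta).$$

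Define $H(x)=x\{\theta-(1-x)^{-1}\}_+$ on $[0,1)$. This function is nonnegative and Lipschitz, and it vanishes for $x\ge3/4$. Since $\ell\ge1+g_\kappa(s)$, Lemma A4(ii) gives

$$D(s_k,\beta_k)\le H(b)+O(\delta)\le H(\lambda_k)+O(\delta).$$

Summing over $k$ and using $|\rho-1|\le\delta$, we obtain on $\mathcal E$

$$\rho L\le(1+\delta)\Big[\operatorname{tr}\{B\min(S_0,\theta)\}+\sum_{k=1}^pH(\lambda_k)+\{9/Q+O(\delta)\}Cd\Big].\tag{A7}$$

We have $\min(S_0,\theta)\preceq\theta I$, $\min(S_0,\theta)\preceq S_0$ and $\mathrm ES_0=\Omega^{-1}$. Computing the trace in an eigenbasis of $B$ gives

$$\mathrm E\operatorname{tr}\{B\min(S_0,\theta)\}\le\sum_k\lambda_k\min\{\theta,(1-\lambda_k)^{-1}\}=\theta d-\sum_kH(\lambda_k).$$

The terms in $H$ cancel when we take expectations in (A7). Choosing $Q$ large and then $\delta$ small proves (iii). □

**Proof of Theorem 4.** (i) By Lemma A2, $\|S\|\le(1+g)\|W\|<\theta$ w.o.p. On this event $\hat B=0$ and $\rho L=\operatorname{tr}(BS_0)$. The last variable has mean $g$ and bounded second moment. Lemma A3 gives $\mathcal R\to g$, while $d=g/(1+g)$.

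(ii) Fix $z\in(\theta_{\kappa_0},(1+\sqrt\gamma)^2)$. By the Marchenko–Pastur law and Assumption 2, with probability tending to one, at least $c_1N$ eigenvalues of $W$ exceed $z$, for some $c_1>0$. Since $I+G\succeq I$, Ostrowski's theorem [23] gives $s_k\ge\lambda_k(W)$. For these indices, $s_k\hat b_k^2\ge z\,b_\kappa(z)^2\ge c_2>0$ for large $N$. By (A4), $L\ge c_2(c_1N-d)$, which proves the claim.

(iii) Let $G=guu^\top$, with $u$ uniform on the unit sphere. The least squares residuals are independent of $u$, the $\xi_i$ and the $y_i$. The posterior mean of $\xi_i$ is therefore $d\,Uy_i$, where $U=\mathrm E(uu^\top\mid y_1,\dots,y_N)$. The Bayes risk is

$$g-d^2\,\mathrm E\operatorname{tr}(US_0U)\ge g-\mathrm E(\|S_0\|\,\|U\|_F^2).$$

Since $\|U\|_F\le1$ and $\|S_0\|$ has bounded second moment, it suffices to show that $\mathrm E\|U\|_F\to0$.

Let $\Lambda_u$ be the likelihood ratio with respect to $G=0$, and let $\mathrm E_0$ denote expectation under $G=0$. As $g<1$, a Gaussian integral gives $\mathrm E_0(\Lambda_u\Lambda_v)=\{1-g^2(u^\top v)^2\}^{-N/2}$. Hence

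$$(\mathrm E\|U\|_F)^2=\Big(\mathrm E_0\Big\|\int\Lambda_uuu^\top du\Big\|_F\Big)^2\le\mathrm E\{x^2(1-g^2x^2)^{-N/2}\},$$

where $x$ is the inner product of two independent uniform unit vectors. Its density is at most $C\sqrt p\,(1-x^2)^{(p-3)/2}$. Also $1-g^2x^2\ge(1-x^2)^{g^2}$, and $p-3-g^2N\ge cp$ for large $N$ because $g^2<\gamma$. The right side is thus at most

$$C\sqrt p\int_{-1}^1x^2e^{-cpx^2/2}\,dx=O(1/p).$$

The Bayes risk tends to $g=(1+g)d$, and it is a lower bound for the maximum risk. □

**Proof of Corollary 1.** The predictor depends on the data only through the $y_i$, which follow model (3) with $\Pi_pX_i$ in place of $X_i$. The error in question is therefore

$$T^{-1}\mathrm E\|(I-\Pi_p)X_1\|_2^2+\sigma^2\mathcal R/T.$$

Take $m=\lceil T^{1/(2\nu+1)}\rceil\le p$. Use $B\preceq I$ on the subspace corresponding to the first $m$ basis functions, and $B\preceq G$ on its orthogonal complement. This gives

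$$d\le m+\sigma^{-2}C_0Tm^{-2\nu}=O(T^{1/(2\nu+1)}).$$

Every subsequence has a further subsequence along which $p/N\to\gamma\le1-\delta$. Theorem 3(ii) then gives $\mathcal R=O(d+1)$. The first term of the error is at most $C_0p^{-2\nu}$, and the result follows. □

## References

1. Ran, M.; Yang, Y. Optimal estimation of large functional and longitudinal data by using functional linear mixed model. *Mathematics* **2022**, *10*, 4322.
2. Rice, J.; Wu, C. Nonparametric mixed effects models for unequally sampled noisy curves. *Biometrics* **2001**, *57*, 253–259.
3. Laird, N.; Ware, J. Random-effects models for longitudinal data. *Biometrics* **1982**, *38*, 963–974.
4. Anderson, B.M.; Anderson, T.W.; Olkin, I. Maximum likelihood estimators and likelihood ratio criteria in multivariate components of variance. *Ann. Stat.* **1986**, *14*, 405–417.
5. Josse, J.; Wager, S. Bootstrap-based regularization for low-rank matrix estimation. *J. Mach. Learn. Res.* **2016**, *17*, 1–29.
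6. Nakajima, S.; Sugiyama, M. Analysis of empirical MAP and empirical partially Bayes: Can they be alternatives to variational Bayes? *Proc. Mach. Learn. Res.* **2014**, *33*, 20–28.
7. Gavish, M.; Donoho, D. Optimal shrinkage of singular values. *IEEE Trans. Inf. Theory* **2017**, *63*, 2137–2152.
8. Donoho, D.; Gavish, M.; Johnstone, I. Optimal shrinkage of eigenvalues in the spiked covariance model. *Ann. Stat.* **2018**, *46*, 1742–1778.
9. Leeb, W. Optimal singular value shrinkage for operator norm loss. *arXiv* **2020**, arXiv:2005.11807.
10. Huang, J. Mesoscopic perturbations of large random matrices. *arXiv* **2014**, arXiv:1412.4193.
11. Donoho, D.; Gavish, M. Minimax risk of matrix denoising by singular value thresholding. *Ann. Stat.* **2014**, *42*, 2413–2440.
12. Bunea, F.; She, Y.; Wegkamp, M. Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Stat.* **2011**, *39*, 1282–1309.
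13. Efron, B.; Morris, C. Empirical Bayes on vector observations: An extension of Stein's method. *Biometrika* **1972**, *59*, 335–347.
14. Koudstaal, M.; Yao, F. From multiple Gaussian sequences to functional data and beyond: A Stein estimation approach. *J. R. Stat. Soc. Ser. B* **2018**, *80*, 319–342.
15. Xie, R.; Johnstone, I. Nonparametric shrinkage estimation of high-dimensional variance component matrices. *arXiv* **2026**, arXiv:2610.33431.
16. Baik, J.; Silverstein, J. Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivar. Anal.* **2006**, *97*, 1382–1408.
17. Hundertmark, D.; Lieb, E.; Thomas, L. A sharp bound for an eigenvalue moment of the one-dimensional Schrödinger operator. *Adv. Theor. Math. Phys.* **1998**, *2*, 719–731.
18. Hundertmark, D.; Laptev, A.; Weidl, T. New bounds on the Lieb–Thirring constants. *Invent. Math.* **2000**, *140*, 693–704.
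19. Onatski, A.; Moreira, M.; Hallin, M. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Stat.* **2013**, *41*, 1204–1231.
20. Davidson, K.; Szarek, S. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*; North-Holland: Amsterdam, The Netherlands, 2001; Volume 1, pp. 317–366.
21. Bai, Z.; Silverstein, J. *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed.; Springer: New York, NY, USA, 2010.
22. Vershynin, R. *High-Dimensional Probability*; Cambridge University Press: Cambridge, UK, 2018.
23. Horn, R.; Johnson, C. *Matrix Analysis*, 2nd ed.; Cambridge University Press: Cambridge, UK, 2012.
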